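# EIGENVALUE ESTIMATION FOR FUNCTIONAL AND LONGITUDINAL DATA WITHOUT SMOOTHNESS OF THE COVARIANCE

Claude

*Autonomous unpublished manuscript*

Suppose that each of $n$ random functions on a $d$-dimensional cube is measured, with error, at $m\ge2$ random points. Hall, Müller and Wang showed, for $d=1$, that the leading covariance eigenvalues can be estimated root-$n$ consistently if the functions are twice differentiable. Later work reduced this requirement to smoothness of the covariance kernel. We assume only that the eigenfunctions of interest have $s$ derivatives. The sample paths, the mean and the rest of the covariance may be arbitrarily rough. For a known design density we prove that root-$n$ estimation is possible if and only if $nm^2$ is at least of order $n^{d/(4s)}$. Above this threshold we give an asymptotically normal estimator. Below it we find the minimax rate, including the constant in a subpolynomial factor. For fixed $m$ and $\alpha=s/d<1/4$, the rate is
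$$n^{-2\alpha}\exp\Big[-\{1+o(1)\}\sqrt{2\alpha(1-4\alpha)\log n\,\log\log n}\,\Big].$$
For fixed $m$, asymptotic normality extends to unknown, smooth design densities.

## 1. Introduction.

1.1. *Smoothness and the sampling plan.* In a longitudinal study each subject is seen on a few occasions, and no individual curve can be reconstructed. A principal component analysis must therefore pool subjects who were seen at different times, and some smoothness is needed to justify the pooling. It is customary to impose that smoothness on the curves, or on their covariance kernel.

Either choice constrains all the principal components, although only a few are usually reported. A process may well consist of a few smooth, dominant modes together with irregular local variation. Unlike measurement error, this variation is correlated within a subject, so it is not removed by discarding the diagonal of the covariance. We ask how accurately the leading eigenvalues can be estimated when only their own eigenfunctions are known to be smooth.

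The answer depends on the sampling plan through $N=nm^2$, which is of the order of the number of within-subject pairs. Let the leading eigenfunctions have smoothness $s$, and put
$$\alpha=s/d,\qquad \Lambda=\log(nN^{-4\alpha}).\tag{1.1}$$
We show that root-$n$ consistency is attainable exactly when $\Lambda$ is bounded above. If $\Lambda\to-\infty$, our estimator is first-order equivalent to the moment estimator that uses the true eigenfunction. If $\Lambda\to\infty$, the minimax rate is
$$N^{-2\alpha}\exp\big[-\{1+o(1)\}(2\alpha\Lambda\log\Lambda)^{1/2}\big].$$
No restriction is placed on the growth of $m$. We require four moments of the process and two of the errors.

Our starting point is Theorem 1 of Hall, Müller and Wang [9]. For $d=1$, bounded $m$ and twice differentiable paths with all moments finite, it gives the rate $n^{-2/5}$ for eigenfunctions and a root-$n$ central limit theorem for eigenvalues. General sampling frequencies were treated by Li and Hsing [13] and by Zhou, Wei and Yao [19]. Cai, Li and Hu [6] prove asymptotic normality of eigenvalue estimators across sampling regimes, for covariance kernels of Hölder order greater than one. Yan and Yao [18] obtain minimax rates for eigenfunctions of increasing index. For observations on a common grid, see [5, 10].

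The closest result is Corollary 3.13 of Chang and Hu [7]. They consider one-dimensional time, a uniform design, bounded responses, a known mean, and a kernel in a periodic mixed Sobolev ball of order $\beta$. They find the minimax risk for eigenvalues, and show that two measurements per subject give the root-$n$ rate when $\beta\ge1/4$. Their condition on the kernel implies our smoothness condition with $s=\beta$. We show that the threshold $1/4$, familiar from quadratic functionals [3], survives when smoothness of the kernel is dropped and the mean is unknown and rough. We also obtain its form for all $d$ and $m$, a limit distribution above it, and the rate below it. To our knowledge, that rate has not appeared before in this problem.

Several tools are borrowed. Unbiased estimation of matrix powers by products over distinct observations is used in [11, 12], and the choice of different resolutions within high-order $U$-statistics in [16]. From numerical analysis we take Galerkin eigenvalue bounds [2], iteration over successively finer spaces [4], and superlinear convergence of Krylov methods in the presence of compactness [17]. The lower bound combines a tridiagonal construction, like that used for complexity bounds in convex optimization [14], with the information-percolation method [1, 15].

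## 2. Functional PCA with a rough covariance.

2.1. *Model.* Let $X$ be a jointly measurable random function on $\mathscr I=[0,1]^d$, with mean $\mu$ and covariance operator
$$\Gamma=\sum_{j\ge1}\theta_j\,\psi_j\otimes\psi_j,\qquad \theta_1\ge\theta_2\ge\cdots\ge0,$$
where the $\psi_j$ are orthonormal. The inner product and norm of $L_2(\mathscr I)$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. For operators and matrices, $\|\cdot\|$ is the operator norm.

For $n$ independent and identically distributed subjects we observe $(T_{ik},Y_{ik})$, where
$$Y_{ik}=X_i(T_{ik})+\varepsilon_{ik},\qquad 1\le k\le m,$$
and $m=m(n)\ge2$. Given $X_i$, the pairs $(T_{ik},\varepsilon_{ik})$ are independent and identically distributed, $T_{ik}$ has a density $f$ that does not depend on $X_i$, and $E(\varepsilon_{ik}\mid X_i,T_{ik})=0$. Except in Section 3.4, $f$ is known.

2.2. *Estimation.* The construction uses four constants, which reappear in conditions (C) below. They are the number $j_0$ of components, their smoothness $s$, a lower bound $g$ on the eigenvalue spacings, and an upper bound $C_0\ge1$.

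For real $K\geq 1$, let $V_K$ consist of the piecewise polynomials of degree at most $s$ on the finest dyadic partition of $\mathscr I$ for which $\dim V_K\le K$. If there is no such partition, put $V_K=\{0\}$. These spaces are nested. Let $P_K$ be the orthogonal projection on $V_K$, and regard $\Gamma_K=P_K\Gamma P_K$ as an operator on $V_K$. A bound on the Sobolev norm $\|\psi_j\|_{H^s}$ gives the standard estimate
$$\|\psi_j-P_K\psi_j\|\le CK^{-\alpha}.\tag{2.1}$$

Put $A_{ik}(v)=Y_{ik}v(T_{ik})/f(T_{ik})$ and $\bar A_i(v)=m^{-1}\sum_kA_{ik}(v)$. From any group of $n'\ge2$ subjects we can compute
$$\hat\Gamma(v,w)=\frac1{n'm(m-1)}\sum_i\sum_{k\ne l}A_{ik}(v)A_{il}(w)-\frac1{n'(n'-1)}\sum_{i\ne i'}\bar A_i(v)\bar A_{i'}(w),\tag{2.2}$$
which is unbiased for $\langle v,\Gamma w\rangle$. Let $\hat\Gamma_K$ be the symmetric operator that represents this form on $V_K$. Write $\hat\Gamma_K^{[k]}$ for a product of $k$ such operators, computed from disjoint groups, with $\hat\Gamma_K^{[0]}=I$. For a polynomial $p(x)=\sum_k p_kx^k$, the operator $p[\hat\Gamma_K]=\sum_k p_k\hat\Gamma_K^{[k]}$ is unbiased for $p(\Gamma_K)$.

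*The basic iteration.* The inputs are a sample size $n_1$ and a dimension $K\ge K_*=n^{1/(4\alpha+4)}$. From $n_1$ pilot subjects, compute the $j$th largest eigenvalue $t_j$ of $\hat\Gamma_{K_*}$ and a corresponding unit eigenfunction $u_j$. Put $c_1=\min\{1/10,\alpha/(4\alpha+5)\}$, and fix integers $D_1\ge1/(2c_1)$ and $D_2$ such that $\{1-(g/4C_0)^{2D_1}\}^{D_2}\le2^{-\alpha-3}$. Define
$$p(x)=\Big\{1-\Big(\frac{x-t_j}{2C_0}\Big)^{2D_1}\Big\}^{D_2},\qquad \Pi=I-u_j\otimes u_j,$$
and let $D=2D_1D_2$ and $r_0=\lceil\frac12\log_2n\rceil$. Starting from $W^{(r_0)}=u_j$, put
$$W^{(r-1)}=u_j+\Pi\,p[\hat\Gamma_{K(r)}]\,W^{(r)},\qquad K(r)=\max(2^{1-r}K,K_*),\tag{2.3}$$
for $r=r_0,\dots,1$. Step $r$ uses $D$ new groups, each of $\lfloor2^{-r}n_1/D\rfloor$ subjects. The output is $W_j=W^{(0)}$. Running (2.3) again, with the same pilot but new groups, gives a replicate $W_j'$. The same groups serve for all $j\le j_0$, so at most $3n_1$ subjects are used.

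*Eigenfunctions.* Take $n_1=\lfloor n/4\rfloor$ and $K=(nm)^{1/(2\alpha+1)}$, and put $\hat\psi_j=W_j/\|W_j\|$. The sign of $\psi_j$ is chosen so that $\langle u_j,\psi_j\rangle\ge0$.

*Eigenvalues, when $\Lambda$ is bounded above.* Let $\delta_0$ be the small constant specified after Lemma 3. Take
$$\delta=\min\big[\delta_0,\max\{e^{\Lambda/(1+12\alpha)},1/\log n\}\big],\qquad n_1=\lfloor\delta n\rfloor,\qquad K=\min\{(n/\delta)^{1/(4\alpha)},\delta^3N\}.$$
With $\hat\Gamma$ computed from the remaining $n-3n_1$ subjects, put
$$\hat\theta_j=\hat\Gamma(W_j,W_j')\big/\langle W_j,W_j'\rangle.\tag{2.4}$$

*Eigenvalues, when $\Lambda\to\infty$.* Take $n_1=\lfloor n/6\rfloor$ and $K=\delta_0N$. Fix $\eta\in(0,\frac12)$ and define
$$M=\lceil\log\Lambda\rceil,\qquad B=\Big\lfloor\frac{1-\eta}M\Big(\frac{2\alpha\Lambda}{\log\Lambda}\Big)^{1/2}\Big\rfloor,\qquad L=MB,\qquad K_\ell=NB^{\ell B/\alpha}.$$
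From the unused subjects form $2L+1$ groups of size $\lfloor n/(4L+2)\rfloor$. For each $\mathbf k=(j,k_1,\dots,k_M)$ with $j\le j_0$ and $0\le k_\ell\le B$, use the first $L$ groups to compute
$$U_{\mathbf k}=\hat\Gamma_{K_M}^{[k_M]}\cdots\hat\Gamma_{K_1}^{[k_1]}W_j.$$
Compute $U'_{\mathbf k}$ in the same way from $W_j'$ and the next $L$ groups, and $\hat\Gamma$ from the last group. Let $\hat F$ and $\hat G$ be the symmetric parts of the matrices with entries $\hat\Gamma(U_{\mathbf k},U'_{\mathbf k'})$ and $\langle U_{\mathbf k},U'_{\mathbf k'}\rangle$, respectively. Then $\tilde\theta_j$ is the $j$th largest root of
$$\det\{\hat F-\theta(\hat G+\tau I)\}=0,\qquad\tau=n^{-1/2}e^{(1-\eta)\Lambda/2}.\tag{2.5}$$
If the denominator in (2.4) vanishes, or if $\hat G+\tau I$ is not positive definite, the corresponding estimator is set to zero.

## 3. Theoretical properties.

3.1. *Main theorems.* Let $\mathcal P$ be the class of models that satisfy the following conditions (C).

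(C1) $\sup_tE\{X(t)^4\}\le C_0$, $E(\varepsilon^2\mid X,T)\le C_0$ and $C_0^{-1}\le f\le C_0$.

(C2) $\theta_j-\theta_{j+1}\ge g$ for $j\le j_0$.

(C3) $\|\psi_j\|_{H^s}\le C_0$ for $j\le j_0$.

Here $s>0$ and $g>0$ are arbitrary. All $O_p$ and $o_p$ statements are uniform over $\mathcal P$. The letter $C$ denotes constants that depend only on $d,s,j_0,g$ and $C_0$, and inequalities are asserted for all sufficiently large $n$. Define
$$Z_{ij}=\frac1{m(m-1)}\sum_{k\ne l}\{A_{ik}(\psi_j)-\langle\mu,\psi_j\rangle\}\{A_{il}(\psi_j)-\langle\mu,\psi_j\rangle\}-\theta_j,$$
which has mean zero and bounded variance. For $\Lambda>1$, put
$$\mathcal R_n(x)=N^{-2\alpha}\exp\{-x(2\alpha\Lambda\log\Lambda)^{1/2}\}.$$
The first theorem gives the upper bounds. Its proof occupies Section 4.

THEOREM 1. *Assume* (C), *let $m=m(n)\ge2$ be arbitrary, and let $j\le j_0$.*

(a) $\|\hat\psi_j-\psi_j\|=O_p\{n^{-1/2}+(nm)^{-\alpha/(2\alpha+1)}\}$.

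(b) *If $\Lambda$ is bounded above, then $\hat\theta_j-\theta_j=O_p(n^{-1/2})$. If $\Lambda\to-\infty$, then*
$$\hat\theta_j-\theta_j=\frac1n\sum_{i=1}^nZ_{ij}+o_p(n^{-1/2}).\tag{3.1}$$
*In the latter case, for a fixed model, $n^{1/2}(\hat\theta_j-\theta_j)_{j\le j_0}$ has a centered normal limit if $m$ is fixed or $m\to\infty$. The limiting covariances are, respectively, $\operatorname{cov}(Z_{1j},Z_{1k})$ and $\operatorname{cov}(\zeta_j^2,\zeta_k^2)$, where $\zeta_j=\langle X-\mu,\psi_j\rangle$.*

(c) *If $\Lambda\to\infty$, then $\tilde\theta_j-\theta_j=o_p\{\mathcal R_n(1-2\eta)\}$.*

The second theorem shows that the threshold in (b) and the rate in (c) cannot be improved. Let $\mathcal P_0\subset\mathcal P$ consist of the models in which $\mu=0$, $f=1$, and the errors are standard normal and independent of $(X,T)$.

THEOREM 2. *Let $C_0$ exceed a constant depending only on $d,s,j_0$ and $g$. If $\Lambda\to\infty$, then for each $j\le j_0$ and $\eta>0$,*
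$$\liminf_{n\to\infty}\ \inf_{\bar\theta}\ \sup_{\mathcal P_0}P\{|\bar\theta-\theta_j|>\mathcal R_n(1+2\eta)\}\ge\tfrac12,$$
*where the infimum is over all measurable functions of the data.*

3.2. *Discussion.* When $\Lambda\to\infty$ we have $n^{1/2}\mathcal R_n(x)=\exp\{\Lambda/2-o(\Lambda)\}\to\infty$. Applying Theorem 2 along subsequences, we conclude that a uniformly root-$n$ consistent estimator exists if and only if
$$m\ge c\,n^{(d-4s)/(8s)}\quad\text{for some }c>0.$$
For bounded $m$ this means $s\ge d/4$. The models of [9] satisfy (C3) with $d=1$ and $s=2$.

For bounded $m$ and $s<d/4$ we have $\Lambda\sim(1-4\alpha)\log n$, which gives the rate displayed in the abstract. It is polynomially slower than the rate $n^{-4\alpha/(4\alpha+1)}$ for classical quadratic functionals, although the two exponents meet at $\alpha=1/4$.

The subpolynomial factor has a simple informal explanation. Since $\Gamma$ has bounded trace, $L$ well-chosen multiplications by $\Gamma$ reduce an eigenfunction error by about $L^{-L}$, and an eigenvalue error by about $L^{-2L}$. To keep pace, the $k$th multiplication must be done in dimension $K\approx NL^{k/\alpha}$, and this inflates the variance by $K/N$. Over two replicates the total inflation is about $\exp(\alpha^{-1}L^2\log L)$, while the affordable inflation is $e^\Lambda$. Equating the two gives $2L\log L\sim(2\alpha\Lambda\log\Lambda)^{1/2}$.

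Part (a) gives the familiar eigenfunction rate (compare [7, 9, 18]) under the present weak conditions. Unlike [9], we do not compute its asymptotic constant. We also do not claim that the variance in (b) is the smallest possible when $m$ is fixed. The processes used to prove Theorem 2 are bounded and non-Gaussian, so the theorem does not settle the rate for Gaussian $X$.

3.3. *Proof of Theorem* 2. We construct covariances in which the $j$th eigenvalue depends on a sign $b$. The sign can be learned only through a long chain of near-coincidences among the observation times.

*Construction.* Compactly supported orthonormal wavelets exist with any finite number of continuous derivatives [8]. By rescaling and taking a tensor product, we obtain a function $\varphi$ on $\mathbb R^d$, supported in $\mathscr I$ and with more than $s$ continuous derivatives, whose normalized copies $\varphi_Q$ on the dyadic cubes $Q\subseteq\mathscr I$ are orthonormal. Fix $j_0$ of these copies, call them $\phi_1,\dots,\phi_{j_0}$, and put $\lambda_r=2g(j_0+1-r)$.

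Let $q$ be an even integer with $q\sim(1+\eta)(8\alpha\Lambda/\log\Lambda)^{1/2}$. For $1\le\ell\le q$, put $\ell^*=\min(\ell,q+1-\ell)$. Let $\mathcal Q_\ell$ be the partition of $\mathscr I$ into $J_\ell$ congruent dyadic cubes, where
$$4^{-d}<\frac{J_\ell}{N(gq/8)^{\ell^*/\alpha}}\le1,\tag{3.2}$$
and where the dyadic generation is even for $\ell\le q/2$ and odd otherwise. For large $n$ these generations are distinct, and finer than those of the $\phi_r$. Given signs $\omega_Q$, define
$$h_\ell=J_\ell^{-1/2}\sum_{Q\in\mathcal Q_\ell}\omega_Q\varphi_Q.$$
The $\phi_r$ and $h_\ell$ together are orthonormal, and $\|h_\ell\|_\infty=\|\varphi\|_\infty$. Scaling and interpolation give $\|h_\ell\|_{H^s}\le CJ_\ell^\alpha$. In this proof the constants do not depend on $C_0$.

Each subject receives independent fair signs $\xi_0,\dots,\xi_{j_0}$, and an independent label $a$ that is uniform on $\{0,\dots,q\}$. For $b=\pm1$, put
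$$X=\sum_{r\le j_0}\lambda_r^{1/2}\xi_r\phi_r+\begin{cases}N^{-\alpha}\xi_jh_1,&a=0,\\ \xi_0(h_a+h_{a+1}),&0<a<q,\\ bN^{-\alpha}\xi_jh_q,&a=q.\end{cases}$$
Call the three kinds of subject *left*, *inner* and *right*. The process is centered and uniformly bounded.

*Spectrum.* For $r\ne j$, $(\lambda_r,\phi_r)$ is an eigenpair of $\Gamma$. The rest of $\Gamma$ acts on the span of $\phi_j,h_1,\dots,h_q$, where its matrix is
$$\begin{pmatrix}\lambda_j&\beta v_b^{\mathrm T}\\ \beta v_b&R\end{pmatrix},\qquad \beta=\frac{\lambda_j^{1/2}N^{-\alpha}}{q+1},\qquad v_b=(1,0,\dots,0,b)^{\mathrm T}.$$
The matrix $R$ does not depend on $b$ or $\omega$. It is tridiagonal with nonnegative entries, $R_{\ell,\ell+1}=1/(q+1)$, and $\|R\|\le4/q$. The displayed matrix therefore has one eigenvalue $\theta^{(b)}=\lambda_j+O(1/q)$, and all its other eigenvalues are $O(1/q)$. Hence (C2) holds and $\theta_j=\theta^{(b)}$.

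For $\theta\ge g$, let $G(\theta)=(\theta I-R)^{-1}=\sum_{k\ge0}\theta^{-k-1}R^k$. The eigenfunction $\psi_j$ is the normalization of $\phi_j+\sum_\ell x_\ell h_\ell$, where $x=\beta G(\theta^{(b)})v_b$. Powers $k<\ell^*-1$ do not contribute to $x_\ell$, so
$$|x_\ell|\le\lambda_1^{1/2}N^{-\alpha}\{4/(gq)\}^{\ell^*}.$$
By (3.2), $\sum_\ell|x_\ell|\,\|h_\ell\|_{H^s}\le C\sum_\ell2^{-\ell^*}\le2C$. Thus all the models belong to $\mathcal P_0$ if $C_0$ is large enough.

The eigenvalue $\theta^{(b)}$ is the zero of
$$\theta\mapsto\theta-\lambda_j-\beta^2\{G_{11}(\theta)+G_{qq}(\theta)+2bG_{1q}(\theta)\},$$
whose derivative lies in $[1,2]$ for $\theta\ge g$. Since $R$ has nonnegative entries, $G_{1q}(\theta)\ge\theta^{-q}(q+1)^{1-q}$. Consequently,
$$\theta^{(1)}-\theta^{(-1)}\ge2\beta^2G_{1q}(\theta^{(-1)})\ge N^{-2\alpha}(Cq)^{-q-1}>2\mathcal R_n(1+2\eta),\tag{3.3}$$
because $q\log q\sim(1+\eta)(2\alpha\Lambda\log\Lambda)^{1/2}$.

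Now let $b$ and the $\omega_Q$ be independent fair signs, and write $\mathsf I$ for mutual information. It suffices to prove that
$$\mathsf I(b;\text{data})\to0.\tag{3.4}$$
Indeed, Pinsker's inequality then shows that the laws of the data given $b=1$ and $b=-1$ are at total variation distance $o(1)$. Every test of $b$ therefore has average error at least $\frac12-o(1)$, and the theorem follows from (3.3).

*Reduction to erasures.* Reveal all times, all labels, and the signs $\xi_1,\dots,\xi_{j_0}$ of all subjects. For an inner subject $i$ with label $a$, reveal also $\xi_{i0}\omega_Q$ for each $Q\in\mathcal Q_a\cup\mathcal Q_{a+1}$ that contains one of its times. This can only increase the information. The responses of inner subjects are now known quantities plus independent noise, and may be discarded.

Each remaining response is equivalent to $Y=cS+\varepsilon$, where $c$ is known and $|c|\le\|\varphi\|_\infty N^{-\alpha}$. For a left subject, $S=\omega_Q$ with $Q\in\mathcal Q_1$ the cube containing the observation time. For a right subject, $S=b\omega_Q$ with $Q\in\mathcal Q_q$ defined likewise.

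Put $p_0=4\|\varphi\|_\infty^2N^{-2\alpha}$. We claim that the information does not decrease if each such $Y$ is replaced by a variable that equals $S$ with probability $p_0$ and is otherwise erased, independently of everything else. This is the comparison used in [15], and we include its short proof.

Let $\nu_\pm$ be the $N(\pm c,1)$ densities. Let $\mathsf F(x)=\mathsf I(S;Y)$ when $P(S=1)=x$, and let $\mathsf H(x)$ be the binary entropy. Then
$$-\mathsf F''(x)=\int\frac{(\nu_+-\nu_-)^2}{x\nu_++(1-x)\nu_-}\le\frac{\int(\nu_++\nu_-)(y)\tanh^2(cy)\,dy}{x(1-x)}\le\frac{2c^2(1+c^2)}{x(1-x)}\le-p_0\mathsf H''(x).$$
So $p_0\mathsf H-\mathsf F$ is concave. For any joint law of $(b,S)$, with $x_b=P(S=1\mid b)$, Jensen's inequality gives
$$\mathsf I(b;Y)=\mathsf F(Ex_b)-E\mathsf F(x_b)\le p_0\{\mathsf H(Ex_b)-E\mathsf H(x_b)\}=p_0\mathsf I(b;S).$$
The right side is the information in the erasure variable. Apply this inequality conditionally on all the other observed variables, and use the chain rule. Replacing the responses one at a time proves the claim.

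*Counting paths.* Form a graph whose vertices are the inner subjects and the cubes in $\bigcup_\ell\mathcal Q_\ell$, joining $i$ to $Q$ when $\xi_{i0}\omega_Q$ has been revealed. Mark a cube as left, or right, if it carries an unerased observation of a left, or right, subject. The graph and the marks are independent of all the signs.

Suppose that no component contains marks of both kinds. Reverse $b$, together with all the $\omega_Q$ and $\xi_{i0}$ in components that contain a right mark. This preserves both the distribution of the signs and everything observed. Hence the information about $b$ is at most $\log2$ times the probability that a path joins a left mark to a right mark.

A shortest such path visits cubes at levels $\ell_1=1,\ell_2,\dots,\ell_k=q$, with $|\ell_{r+1}-\ell_r|\le1$. It involves a left subject $i_0$, inner subjects $i_1,\dots,i_{k-1}$ and a right subject $i_k$, all distinct. Specify one observation for each of $i_0$ and $i_k$, and an entry and an exit observation, possibly equal, for each inner subject. There are at most $(nm)^2(nm^2)^{k-1}=nN^k$ choices of subjects and observations.

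The two end observations must be unerased. Also, for each $r$, the entry time of $i_r$ must lie in the same cube of $\mathcal Q_{\ell_r}$ as the exit time of $i_{r-1}$. Exposing the subjects in order shows that this has probability at most $p_0^2\prod_rJ_{\ell_r}^{-1}$. Every level is visited, there are at most $3^k$ level sequences of length $k$, and $N/J_\ell\le1/6$. The probability that a path exists is therefore at most
$$np_0^2\prod_{\ell=1}^q\frac N{J_\ell}\ \sum_{k\ge q}3^k6^{q-k}\le\exp\Big\{\Lambda+Cq-\frac{q^2}{4\alpha}\log\frac{gq}8\Big\}.$$
Here we used (3.2) and $\sum_\ell\ell^*\ge q^2/4$. The exponent equals $\{1-(1+\eta)^2+o(1)\}\Lambda$, which tends to $-\infty$. This proves (3.4). $\square$

3.4. *Unknown design density.* In [9] the density $f$ is unknown. Asymptotic normality persists in that setting if $f$ has some smoothness. For $d=1$ and $s\ge1/2$, any Hölder exponent above $1/2$ is enough.

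THEOREM 3. *Assume* (C), *with $m$ fixed and $s>d/4$. Suppose $f$ is unknown but lies in a given Hölder ball of order $\gamma>\max\{d/2,d^2/(4s)\}$. Then there are estimators $\check\theta_j$, $j\le j_0$, such that*
$$\check\theta_j-\theta_j=\frac1n\sum_{i=1}^n(Z_{ij}-2\theta_jZ'_{ij})+o_p(n^{-1/2}),\qquad Z'_{ij}=\frac1m\sum_{k=1}^m\frac{\psi_j(T_{ik})^2}{f(T_{ik})}-1.$$
*In particular, for a fixed model they are jointly asymptotically normal at rate $n^{-1/2}$.*

*Proof.* Replacing $s$ by $\min(s,d/2)$, we may assume that $\frac14<\alpha\le\frac12$. The condition on $\gamma$ lets us fix $c$ with
$$\tfrac14\le1/(4\alpha+2)<c<\gamma/(2\gamma+d).$$
A standard boundary-corrected density estimator $\tilde f$, computed from $\lfloor n/\log n\rfloor$ subjects, satisfies $\|\chi-1\|_\infty\le n^{-c}$ with probability tending to one, where $\chi=f/\tilde f$. Condition on such an $\tilde f$.

Using $\tilde f$ in place of $f$ in (2.2) amounts to using $f$ for the process $\chi X$, with errors $\chi(T)\varepsilon$. The covariance of this process is $\chi\Gamma\chi$, which is within $O(n^{-c})$ of $\Gamma$. By the usual expansions for a simple eigenvalue, its eigenpairs satisfy
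$$\|\psi_j^\chi-\psi_j\|=O(n^{-c}),\qquad\theta_j^\chi=\theta_j(1+2\nu_j)+O(n^{-2c}),\qquad\nu_j=\int(\chi-1)\psi_j^2.$$
Thus $\chi X$ satisfies (C1) and (C2) with constants $2C_0$ and $g/2$, which we use in the estimators.

The proof of Theorem 1 uses (C3) only through (2.1), and only at the dimensions $K$ that the estimators employ. Here those dimensions satisfy $K^{-\alpha}\ge n^{-c}$, so (2.1) holds for $\psi_j^\chi$ with a larger constant. Parts (a) and (b) of Theorem 1 therefore apply to $\chi X$.

Since $\theta_j\psi_j(t)=E\{\zeta_jX(t)\}$, we have $|\psi_j|\le(C_0/g)^{1/2}$. Compute $\hat\psi_j$ from a second group of $\lfloor n/\log n\rfloor$ subjects, and truncate it at this level to obtain $\bar\psi_j$. Because $c+\alpha/(2\alpha+1)>1/2$, part (a) gives $n^{-c}\|\bar\psi_j^2-\psi_j^2\|=o_p(n^{-1/2})$. From the remaining $n'$ subjects compute $\hat\theta_j$ and
$$\hat\nu_j=\frac1{n'm}\sum_{i,k}\frac{\bar\psi_j(T_{ik})^2}{\tilde f(T_{ik})}-\int\bar\psi_j^2.$$

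The conditional mean of $\hat\nu_j$ is $\int(\chi-1)\bar\psi_j^2=\nu_j+o_p(n^{-1/2})$. Also, $\|\bar\psi_j^2/\tilde f-\psi_j^2/f\|=o_p(1)$ and $n'\sim n$. Hence $\hat\nu_j=\nu_j+n^{-1}\sum_iZ'_{ij}+o_p(n^{-1/2})$.

The version of $Z_{ij}$ for $\chi X$ is obtained by substituting $\chi\psi_j^\chi$ for $\psi_j$ and recentering. By bilinearity it differs from $Z_{ij}$ by a centered variable with variance $O(n^{-2c})$. Hence $\hat\theta_j=\theta_j^\chi+n^{-1}\sum_iZ_{ij}+o_p(n^{-1/2})$. Since $\nu_j=O(n^{-c})$ and $c>1/4$, the estimator $\check\theta_j=\hat\theta_j(1-2\hat\nu_j)$ has the stated expansion. $\square$

## 4. Proof of Theorem 1.

*Step* (i): *Deterministic approximation.* Let $(\theta_{kK},\psi_{kK})$ be the eigenpairs of $\Gamma_K$, in decreasing order of eigenvalue. Condition (C1) gives $\sum_k\theta_{kK}\le\operatorname{tr}\Gamma\le C_0$.

LEMMA 1. *Let $j\le j_0$.*

(a) *If $\|w_r-\psi_r\|\le\epsilon$ for $r\le j$, and $w=\sum_{r\le j}a_rw_r$ with $\sum a_r^2=1$, then*
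$$\|w\|\ge1-j^{1/2}\epsilon,\qquad\langle w,(\Gamma-\theta_j)w\rangle\ge-j\theta_j\epsilon^2.$$

(b) *For large $K$ and a suitable choice of sign,*
$$0\le\theta_j-\theta_{jK}\le CK^{-2\alpha},\qquad\min_{k\ne j}|\theta_{kK}-\theta_{jK}|\ge3g/4,\qquad\|\psi_{jK}-\psi_j\|\le CK^{-\alpha}.$$

*Proof.* Write $w=\sum a_r\psi_r+z$, where $\|z\|^2\le j\epsilon^2$. The negative part of $\Gamma-\theta_j$ has norm at most $\theta_j$ and annihilates $\psi_1,\dots,\psi_j$. This gives (a).

The min–max principle gives $\theta_{kK}\le\theta_k$ for every $k$. Together with (a), applied to $w_r=P_K\psi_r$, it yields the first assertion of (b). The second then follows from (C2). Finally,
$$\|(\Gamma_K-\theta_j)P_K\psi_j\|=\|P_K\Gamma(P_K\psi_j-\psi_j)\|\le CK^{-\alpha}.$$
The component of $P_K\psi_j$ orthogonal to $\psi_{jK}$ therefore has norm at most $CK^{-\alpha}$, which gives the third assertion. $\square$

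*Step* (ii): *Variance inequalities.* For a random function $U$, let $\sigma_1\ge\sigma_2\ge\cdots$ be the eigenvalues of $E(U\otimes U)$. Define
$$|U|_m^2=\sum_{k\le m}\sigma_k,\qquad[U]^2=\sigma_1+m^{-1}E\|U\|^2,\qquad U^\circ=U-EU.$$
The quantity $|U|_m^2$ is the supremum of $E\sum_{r\le m}\langle U,v_r\rangle^2$ over orthonormal $v_1,\dots,v_m$, so $|\cdot|_m$ is a norm. Likewise $[\cdot]$ is a norm. For a nonrandom operator $H$ we have $|HU|_m\le\|H\|\,|U|_m$. If $U$ takes values in $V_K$, then, since $\sigma_k\le|U|_m^2/m$ for $k>m$,
$$E\|U\|^2\le(1+K/m)|U|_m^2,\qquad[U]\le2\|EU\|+(2+K/m^2)^{1/2}|U^\circ|_m.\tag{4.1}$$

LEMMA 2. *Let $\hat\Gamma$ be computed from $n'$ subjects. Let $U$ and $U'$ take values in $V_K$ and be independent of each other and of those subjects. Put $\Delta(v,w)=\hat\Gamma(v,w)-\langle v,\Gamma w\rangle$ and $\kappa=(1+K/m^2)/n'$. Then*
$$E\{\Delta(U,U')^2\}\le C[U]^2[U']^2/n',\tag{4.2}$$
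$$|(\hat\Gamma_K-\Gamma_K)U|_m\le C\{n'^{-1/2}\|EU\|+\kappa^{1/2}|U^\circ|_m\}.\tag{4.3}$$
*Moreover, for nonrandom $H$ with $\|H\|\le1$,*
$$\operatorname{var}\langle U,HU'\rangle\le\|EU\|^2|U'^\circ|_m^2+\|EU'\|^2|U^\circ|_m^2+(1+K/m^2)|U^\circ|_m^2|U'^\circ|_m^2.\tag{4.4}$$

*Proof.* Consider one subject, and put
$$Q_X(v)=\langle X,v\rangle^2+m^{-1}\int(1+X^2)v^2.$$
Write $A_k(v)=\langle X,v\rangle+a_k$ and $A_k(w)=\langle X,w\rangle+b_k$. Given $X$, the pairs $(a_k,b_k)$ are independent and centered, with $E(a_k^2\mid X)\le C\int(1+X^2)v^2$ and a similar bound for $b_k$. We have
$$\frac{\sum_{k\ne l}A_k(v)A_l(w)}{m(m-1)}=\langle X,v\rangle\langle X,w\rangle+\langle X,v\rangle\bar b+\langle X,w\rangle\bar a+\frac{\sum_{k\ne l}a_kb_l}{m(m-1)}.\tag{4.5}$$
The last term has conditional second moment at most $2E(a_1^2\mid X)E(b_1^2\mid X)/\{m(m-1)\}$. So (4.5) has conditional second moment at most $CQ_X(v)Q_X(w)$. Similarly, $E\{\bar A(v)^2\mid X\}\le CQ_X(v)$.

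The second term of (2.2) is a $U$-statistic of order two. Its variance is at most $2/n'$ times the second moment of its kernel. Thus
$$n'E\{\Delta(v,w)^2\}\le C\big[E\{Q_X(v)Q_X(w)\}+EQ_X(v)\,EQ_X(w)\big].$$
Now substitute $U$ and $U'$ for $v$ and $w$. Averaging over $U$ alone gives
$$E\{Q_X(U)\mid X\}\le\sigma_1\|X\|^2+m^{-1}\int\{1+X(t)^2\}E\{U(t)^2\}\,dt.$$
By (C1) and Minkowski's inequality, the root mean square of the right side is at most $C[U]^2$. Independence and the Cauchy–Schwarz inequality give (4.2).

For (4.3), take at most $m$ orthonormal functions in $V_K$, and append zeros to obtain $v_1,\dots,v_m$. Let $V$ be drawn uniformly from this list, so that $[V]^2\le2/m$. By (4.2),
$$\sum_{r\le m}E\{\Delta(v_r,U)^2\}=mE\{\Delta(V,U)^2\}\le C[U]^2/n'.$$
Take the supremum over the list and use (4.1).

For (4.4), note that the centered version of $\langle U,HU'\rangle$ is a sum of three uncorrelated terms. The two linear terms give the first two summands. If $\Sigma$ and $\Sigma'$ are the covariance operators of $U$ and $U'$, the third term has variance
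$$\operatorname{tr}(\Sigma H\Sigma'H^*)\le(\operatorname{tr}\Sigma^2\operatorname{tr}\Sigma'^2)^{1/2}.$$
Finally, $\operatorname{tr}\Sigma^2\le(1+K/m^2)|U^\circ|_m^4$, by the argument used for (4.1). $\square$

We record two consequences. Put $S(U)=|U^\circ|_m+n'^{-1/2}\|EU\|$. Since $(\hat\Gamma_KU)^\circ=\Gamma_KU^\circ+(\hat\Gamma_K-\Gamma_K)U$,
$$S(\hat\Gamma_KU)\le C(1+\kappa^{1/2})S(U).\tag{4.6}$$
Next, let $\kappa\le1$, and let $p$ have bounded degree and coefficients. With $\hat\Gamma_K^{(i)}$ denoting the $i$th factor to be applied,
$$\hat\Gamma_K^{[k]}-\Gamma_K^k=\sum_{i=1}^k\Gamma_K^{k-i}(\hat\Gamma_K^{(i)}-\Gamma_K)\hat\Gamma_K^{[i-1]}.$$
Applying (4.3) and (4.6) to each summand gives
$$\big|\{p[\hat\Gamma_K]-p(\Gamma_K)\}U\big|_m\le C\{n'^{-1/2}\|EU\|+\kappa^{1/2}|U^\circ|_m\}.\tag{4.7}$$

*Step* (iii): *The basic iteration.* In every use of (2.3) we have $n_1\ge n/(2\log n)$. By (4.2), the pilot satisfies
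$$E\|\hat\Gamma_{K_*}-\Gamma_{K_*}\|^2\le CK_*^2/n_1\le Cn^{-1/2}\log n.$$
Its error is therefore at most $n^{-1/8}$ with probability tending to one. On this event, Lemma 1 and the Weyl and Davis–Kahan inequalities give
$$|t_j-\theta_{jK'}|+\|u_j-\psi_{jK'}\|+\|u_j-\psi_j\|\le n^{-c_1}\qquad(K'\ge K_*,\ j\le j_0).\tag{4.8}$$
From now on we condition on a pilot that satisfies (4.8). Put $\psi_j^*=\psi_j/\langle u_j,\psi_j\rangle$.

LEMMA 3. *There is a constant $c_0>0$ such that, if $K_*\le K\le c_0n_1m^2$, then*
$$\|EW_j-\psi_j^*\|\le C(K^{-\alpha}+n^{-1}),\qquad|W_j^\circ|_m\le Cn_1^{-1/2}.$$

*Proof.* Consider step $r$ of (2.3), and write $K'=K(r)$. By (4.8), Lemma 1(b) and the choice of $D_1$ and $D_2$,
$$0\le1-p(\theta_{jK'})\le C/n,\qquad0\le p(\theta_{kK'})\le2^{-\alpha-3}\quad(k\ne j).$$
Hence, on $V_{K'}$,
$$\|\Pi p(\Gamma_{K'})\Pi\|\le2^{-\alpha-3}+\|\Pi\psi_{jK'}\|^2\le\rho,\qquad\text{where }\rho=2^{-\alpha-2}.$$

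Let $z=\psi_{jK'}/\langle u_j,\psi_{jK'}\rangle$, so that $\|z-\psi_j^*\|\le CK'^{-\alpha}$. Both $z$ and $W^{(r)}$ lie in $V_{K'}$ and have inner product one with $u_j$. Therefore
$$EW^{(r-1)}-z=\Pi p(\Gamma_{K'})\Pi\,(EW^{(r)}-z)+\{p(\theta_{jK'})-1\}\Pi z.$$
With $b_r=\|EW^{(r)}-\psi_j^*\|$, this gives
$$b_{r-1}\le\rho b_r+C\{K(r)^{-\alpha}+n^{-1}\}.$$
In particular, the $b_r$ are bounded. Since $K(r)^{-\alpha}\le2^{r\alpha}K^{-\alpha}$, $2^\alpha\rho=1/4$ and $\rho^{r_0}\le1/n$, iteration proves the first assertion.

For the second, observe that
$$(W^{(r-1)})^\circ=\Pi p(\Gamma_{K'})\Pi\,(W^{(r)})^\circ+\Pi\{p[\hat\Gamma_{K'}]-p(\Gamma_{K'})\}W^{(r)}.$$
At this step,
$$\kappa\le C2^r\{1+K(r)/m^2\}/n_1\le C(c_0+n^{-1/4}\log n).$$
Put $s_r=|(W^{(r)})^\circ|_m$. If $c_0$ is small enough, (4.7) gives
$$s_{r-1}\le\tfrac12s_r+C2^{r/2}n_1^{-1/2}.$$
As $s_{r_0}=0$, it follows that $s_0\le Cn_1^{-1/2}\sum_r2^{-r/2}$. $\square$

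We take $\delta_0=\min(1/4,c_0/7)$. Lemma 3 then applies to all three choices of $(n_1,K)$ in Section 2.2.

*Step* (iv): *Parts* (a) *and* (b). By Lemma 3 and (4.1), when $n_1=\lfloor n/4\rfloor$,
$$E\|W_j-\psi_j^*\|^2\le C\{K^{-2\alpha}+n^{-1}+K/(nm)\}.$$
Since $\|\hat\psi_j-\psi_j\|\le2\|W_j-\psi_j^*\|$, the choice of $K$ proves (a).

For (b), put $R=W_j-\psi_j^*$ and $R'=W_j'-\psi_j^*$. The definitions of $\delta$ and $K$ imply
$$nK^{-4\alpha}=\max(\delta,e^\Lambda\delta^{-12\alpha})\le C(\delta+e^\Lambda),\qquad K/m^2\le\delta^3n.$$
By Lemma 3, (4.1) and (4.4), for $\|H\|\le C$,
$$E\langle R,HR'\rangle^2\le C\Big\{\|ER\|^4+\frac{1+K/m^2}{n_1^2}\Big\}\le\frac{C(\delta+e^\Lambda)}n,\qquad[R]^2\le C\delta^2+o(1).\tag{4.9}$$
Also, $E\langle R,\psi_j^*\rangle^2\to0$ and $\|\psi_j^*\|\to1$. Hence $\langle W_j,W_j'\rangle=1+o_p(1)$.

Because $(\Gamma-\theta_j)\psi_j^*=0$,
$$(\hat\theta_j-\theta_j)\langle W_j,W_j'\rangle=\Delta(\psi_j^*,\psi_j^*)+\Delta(R,\psi_j^*)+\Delta(\psi_j^*,R')+\Delta(R,R')+\langle R,(\Gamma-\theta_j)R'\rangle.$$
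If $\Lambda$ is bounded above, every term on the right is $O_p(n^{-1/2})$, by (4.2) and (4.9). If $\Lambda\to-\infty$, then $\delta\to0$ and all terms except the first are $o_p(n^{-1/2})$. In that case
$$\hat\theta_j-\theta_j=\Delta(\psi_j,\psi_j)+o_p(n^{-1/2}).$$

The value of $\hat\Gamma(\psi_j,\psi_j)$ is unchanged if $\langle\mu,\psi_j\rangle$ is subtracted from every $A_{ik}(\psi_j)$. After this subtraction, the second term of (2.2) is a degenerate $U$-statistic of size $O_p(n^{-1})$. The first term is $\theta_j$ plus the average of $Z_{ij}$ over $n-3n_1\sim n$ subjects. This proves (3.1).

For fixed $m$, the central limit theorem now gives the stated limit. The decomposition (4.5), applied to the centered variables, shows that $E(Z_{1j}-\zeta_j^2+\theta_j)^2\le C/m$, where $\zeta_j$ is the score of the first subject. This gives the limit when $m\to\infty$.

*Step* (v): *Approximation by the functions $EU_{\mathbf k}$.* Assume now that $\Lambda\to\infty$. Then $M\to\infty$, $B\to\infty$, $\log B\sim\frac12\log\Lambda$ and $L\log L=o(\Lambda)$. Moreover,
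$$2L\log B\sim(1-\eta)(2\alpha\Lambda\log\Lambda)^{1/2},\qquad\alpha^{-1}L^2\log B\sim(1-\eta)^2\Lambda.\tag{4.10}$$
Put $w_{\mathbf k}=EU_{\mathbf k}=\Gamma_{K_M}^{k_M}\cdots\Gamma_{K_1}^{k_1}EW_j$. We claim that for each $j\le j_0$ there are coefficients $c_{j\mathbf k}$ such that
$$\sum_{\mathbf k}|c_{j\mathbf k}|\le C^L,\qquad\Big\|\sum_{\mathbf k}c_{j\mathbf k}w_{\mathbf k}-\psi_j\Big\|\le\epsilon_n,\qquad\text{where }\epsilon_n=(C/B)^LN^{-\alpha}.\tag{4.11}$$

For $1\le\ell\le M$, consider the polynomial of degree $B$ given by
$$p_\ell(x)=\prod_{k\le B+1,\ k\ne j}\frac{x-\theta_{kK_\ell}}{\theta_{jK_\ell}-\theta_{kK_\ell}}.$$
By Lemma 1(b), the absolute values of its coefficients sum to at most $C^B$. It equals one at $\theta_{jK_\ell}$, and it vanishes at the other eigenvalues among the first $B+1$. Any later eigenvalue $x$ satisfies $0\le x\le\theta_{kK_\ell}$ for all $k\le B+1$. The trace bound and the arithmetic–geometric mean inequality then give
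$$|p_\ell(x)|\le\Big(\frac4{3g}\Big)^B\prod_{k\le B+1,\ k\ne j}\theta_{kK_\ell}\le(C/B)^B.$$

Define
$$z_0=\langle u_j,\psi_j\rangle EW_j,\qquad z_\ell=\frac{p_\ell(\Gamma_{K_\ell})z_{\ell-1}}{\langle z_{\ell-1},\psi_{jK_\ell}\rangle},\qquad e_\ell=\|z_\ell-\psi_j\|.$$
Since $N^\alpha\le n^{1/4}$, Lemma 3 gives $e_0\le CN^{-\alpha}$. As long as $e_{\ell-1}\le1/4$, the denominator is at least $1/2$, and Lemma 1(b) yields
$$e_\ell\le2(C/B)^B(e_{\ell-1}+CK_\ell^{-\alpha})+CK_\ell^{-\alpha}.$$
Now $K_\ell^{-\alpha}=N^{-\alpha}B^{-\ell B}$. By induction, $e_\ell\le C_1(C_1/B)^{\ell B}N^{-\alpha}$ for a sufficiently large constant $C_1$. In particular, the condition $e_{\ell-1}\le1/4$ holds throughout. Expanding $z_M$ in monomials proves (4.11).

*Step* (vi): *Part* (c). The groups used to form $U_{\mathbf k}$ have size at least $n/(CL)$, so $\kappa\le CLK_\ell/N$ at level $\ell$. Lemma 3, (4.6) and (4.10) give
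$$nS(U_{\mathbf k})^2\le(CL)^{L+1}\prod_{\ell=1}^M\Big(\frac{K_\ell}N\Big)^B=(CL)^{L+1}\exp\Big\{\frac{M(M+1)B^2\log B}{2\alpha}\Big\}\le\Omega.$$
Here and below, $\Omega$ denotes a quantity of the form $\exp\{\frac12(1-\eta)^2\Lambda+o(\Lambda)\}$, not depending on $\mathbf k$. Also, $\|w_{\mathbf k}\|\le e^{o(\Lambda)}$ and $K_M/m^2=ne^{o(\Lambda)}$. Hence $[U_{\mathbf k}]^2\le\Omega$, by (4.1).

The means of $\hat F$ and $\hat G$ are the matrices $F$ and $G$ with entries $\langle w_{\mathbf k},\Gamma w_{\mathbf k'}\rangle$ and $\langle w_{\mathbf k},w_{\mathbf k'}\rangle$. By (4.2) and (4.4), every entry of $\hat F$ and $\hat G$ has variance at most $\Omega^2/n$. The matrices have order $j_0(B+1)^M=e^{o(\Lambda)}$. Since $(1-\eta)^2<1-\eta$,
$$\|\hat F-F\|+\|\hat G-G\|=O_p(n^{-1/2}\Omega)=o_p(\tau).$$
Recall that $\theta_j\ge g$. With probability tending to one, therefore, the following inequalities hold in the positive semidefinite order:
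$$\hat G+\tau I\succeq G+\tfrac12\tau I,\qquad F-\theta_jG-C\tau I\preceq\hat F-\theta_j(\hat G+\tau I)\preceq F-\theta_jG.\tag{4.12}$$

The operator $\Gamma-\theta_j$ has $j-1$ positive eigenvalues, so $F-\theta_jG$ has at most $j-1$. By (4.12), at most $j-1$ roots of (2.5) exceed $\theta_j$. That is, $\tilde\theta_j\le\theta_j$.

In the other direction, let $\mathbf c_r=(c_{r\mathbf k})$ be the coefficient vectors in (4.11), and let $\mathbf c=\sum_{r\le j}a_r\mathbf c_r$ with $\sum a_r^2=1$. Lemma 1(a) and (4.12) give
$$\mathbf c^{\mathrm T}(\hat G+\tau I)\mathbf c\ge\tfrac12,\qquad\mathbf c^{\mathrm T}\{\hat F-\theta_j(\hat G+\tau I)\}\mathbf c\ge-C\epsilon_n^2-C^L\tau.$$
The first inequality shows that $\mathbf c_1,\dots,\mathbf c_j$ span a space of dimension $j$. The min–max principle then yields
$$0\le\theta_j-\tilde\theta_j\le C\epsilon_n^2+C^L\tau.$$
By (4.10), $\epsilon_n^2=\mathcal R_n\{1-\eta+o(1)\}$. By (1.1), $C^L\tau=N^{-2\alpha}\exp\{-\eta\Lambda/2+o(\Lambda)\}$. Both quantities are $o\{\mathcal R_n(1-2\eta)\}$, which proves (c). $\square$

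## References

[1] Abbe, E. and Boix, E. (2018). An information-percolation bound for spin synchronization on general graphs. arXiv:1806.03227.

[2] Babuška, I. and Osborn, J. E. (1989). Finite element-Galerkin approximation of the eigenvalues and eigenvectors of selfadjoint problems. *Math. Comp.* **52** 275–297.

[3] Bickel, P. J. and Ritov, Y. (1988). Estimating integrated squared density derivatives: Sharp best order of convergence estimates. *Sankhyā Ser. A* **50** 381–393.

[4] Bornemann, F. A. and Deuflhard, P. (1996). The cascadic multigrid method for elliptic problems. *Numer. Math.* **75** 135–152.

[5] Bourarach, N., Picard, F., Rivoirard, V. and Roche, A. (2026). Minimax estimation of functional principal components from noisy discretized functional data: The case of smooth processes. arXiv:2605.06417.

[6] Cai, L., Li, W. and Hu, Q. (2026). Inference theory for functional covariance structure across sampling regimes. arXiv:2611.41049.

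[7] Chang, X. and Hu, Q. (2026). Manifold-valued functional data analysis: Estimation and minimax rates. arXiv:2612.00697.

[8] Daubechies, I. (1992). *Ten Lectures on Wavelets.* SIAM, Philadelphia.

[9] Hall, P., Müller, H.-G. and Wang, J.-L. (2006). Properties of principal component methods for functional and longitudinal data analysis. *Ann. Statist.* **34** 1493–1517.

[10] Holzmann, H. and Wilk, K. (2026). Transferring supremum-norm rates and weak convergence of covariance kernel estimators to functional principal components. arXiv:2607.01931.

[11] Khetan, A. and Oh, S. (2017). Spectrum estimation from a few entries. arXiv:1703.06327.

[12] Kong, W. and Valiant, G. (2017). Spectrum estimation from samples. *Ann. Statist.* **45** 2218–2247.

[13] Li, Y. and Hsing, T. (2010). Uniform convergence rates for nonparametric regression and principal component analysis in functional/longitudinal data. *Ann. Statist.* **38** 3321–3351.

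[14] Nesterov, Y. (2004). *Introductory Lectures on Convex Optimization.* Kluwer, Boston.

[15] Polyanskiy, Y. and Wu, Y. (2018). Application of information-percolation method to reconstruction problems on graphs. arXiv:1806.04195.

[16] Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* **2** 335–421.

[17] Winther, R. (1980). Some superlinear convergence results for the conjugate gradient method. *SIAM J. Numer. Anal.* **17** 14–17.

[18] Yan, S. and Yao, F. (2026). Functional principal component analysis: Minimax optimality from sparse to dense designs and beyond. arXiv:2611.24228.

[19] Zhou, H., Wei, D. and Yao, F. (2022). Theory of functional principal component analysis for discretely observed data. arXiv:2209.08768.
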